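# Two-Sample Tests for High Dimensional Means with Arbitrarily Located Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transforming data by the precision matrix is known to lower the detection boundary for sparse mean differences located at random. We ask how much of this gain survives when the locations are arbitrary. For Gaussian populations and $p^{1-\beta}$ signals, $1/2<\beta<1$, we find the exact minimax detection boundary for every sequence of covariance matrices with eigenvalues bounded away from zero and infinity. No banding, sparsity or stationarity of these matrices is assumed. The boundary is determined by how many disjoint groups of coordinates can carry a signal of small Mahalanobis length. Given a precision matrix estimator that is consistent in spectral norm, the boundary is attained adaptively by a test that thresholds both before and after transforming. For known covariance and signals bounded below in magnitude, the formula extends to long-range dependence, including every stationary sequence whose spectral density is bounded away from zero. Coordinatewise thresholding of the transformed data can miss the boundary by an arbitrarily large factor.

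## 1. Introduction

For $i=1,2$, let $X_{i1},\dots,X_{in_i}$ be independent samples from $\mathrm N(\mu_i,\Sigma_i)$ in $\mathbb R^p$, where $n_i\ge2$ and $\Sigma_i$ is positive definite. We test $H_0:\mu_1=\mu_2$ as $p\to\infty$. Write
$$n=\frac{n_1n_2}{n_1+n_2},\qquad \Sigma=(\sigma_{jk})=n\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big),\qquad \Omega=(\omega_{jk})=\Sigma^{-1}.$$
Suppose that $p^{1-\beta}$ coordinates of $\mu_1-\mu_2$ have size $\sqrt{2r\log p/n}$ and the others vanish. When $\Sigma=I$, detection is possible above, and impossible below, the curve $r=\varrho(\beta)$ of Ingster (1997) and Donoho and Jin (2004). Here $\varrho(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $\varrho(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$.

Hall and Jin (2010) showed that dependence can lower this curve. Chen, Li and Zhong (2014), hereafter CLZ, multiply the two samples by $\Omega$ and then threshold each coordinate. For known bandable covariances they place the boundary of their test between $\varrho(\beta)/\max_k\omega_{kk}$ and $\varrho(\beta)/\min_k\omega_{kk}$.

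That result uses their condition (C5), under which the signal locations are drawn at random. Their application, however, orders genes along a chromosome and concerns chromosomal abnormalities. Correlated neighbours may then shift together, and their signals can cancel under multiplication by $\Omega$. We therefore ask what any test can guarantee without (C5).

We show that the diagonal of $\Omega$ must be replaced by a packing profile of groups of coordinates. The gain from dependence may survive in full or almost disappear. Even where it survives, a different test can be needed. For the autoregressive covariance simulated by CLZ, the minimax boundary is about $0.47\varrho(\beta)$. Their transformed test misses adjacent pairs of signals up to $1.50\varrho(\beta)$, which is worse than not transforming.

Among earlier results, Hall and Jin (2010, Section 6) treat randomly placed clusters of a prescribed shape. Arias-Castro, Candès and Plan (2011) obtain sharp constants over arbitrary supports for nearly orthogonal regression designs. Minimax rates, up to constant factors, are given by Kotekal and Gao (2023) for equicorrelated and grouped models, and by Chhor, Mukherjee and Sen (2024) for diagonal $\Sigma$. Ghosh, Dobriban and Sarkar (2026) combine untransformed and transformed coordinates in one test. To our knowledge, the minimax constant was not known even for general banded $\Omega$.

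Closest in method is graphlet screening for variable selection (Jin, Zhang and Zhang, 2014). From it we borrow constrained minima of quadratic forms and chi-square statistics on small connected sets. There, a random support and a sparse Gram matrix split the signal into small, nearly non-interacting pieces. Neither assumption is available here, and many small entries of $\Omega$ may jointly cancel a signal. Our main step is to show that any signal which fails to split is exposed by thresholding first and transforming afterwards.

Section 2 gives the boundary and Section 3 the test. Section 4 treats stationary dependence, and Section 5 compares the boundary with the CLZ test. Section 6 is a discussion. Proofs are in the Appendix.

## 2. Minimax Detection Boundary

Fix $\beta\in(1/2,1)$, and put $\bar\beta=1-\beta$, $m=\lfloor p^{\bar\beta}\rfloor$ and $L=\log p$. Rescale the mean difference as
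$$Y=\sqrt{\frac n{2L}}\,(\bar X_1-\bar X_2)=\theta+Z,\qquad \theta=\sqrt{\frac n{2L}}\,(\mu_1-\mu_2),\qquad Z\sim \mathrm N\Big(0,\frac{\Sigma}{2L}\Big).$$
The norm $\|\cdot\|$ is Euclidean or spectral. We write $x_C$ for the restriction of $x$ to $C$, extended by zero when convenient.

Let $A\subset\{t:|t|\ge1\}$ be a fixed set of amplitudes containing 1, such as $\{1\}$, $\{-1,1\}$ or $\{t:|t|\ge1\}$. We consider two classes of alternatives:

- $\Theta_A(r)$: at least $m$ coordinates of $\theta$ are nonzero, and all nonzero coordinates lie in $\sqrt rA$.
- $\Theta_{\rm av}(r)$: at most $m$ coordinates are nonzero, and $\|\theta\|^2\ge rm$.

The second class bounds only the average squared signal. The *risk* of a test is its maximal type I error plus its maximal type II error over the class. The *minimax risk* is the infimum over all tests, which may use $\Sigma_1$ and $\Sigma_2$.

For the two classes respectively, the *cost* of a nonempty set $C\subset\{1,\dots,p\}$ is
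$$e_A(C)=\inf_{v\in A^C}v^T\Omega_{CC}v,\qquad e_{\rm av}(C)=|C|\,\lambda_{\min}(\Omega_{CC}).\tag{2.1}$$
We write $e$ for the relevant one. A singleton costs $\omega_{kk}$. The *packing profile* is
$$w(N)=\min\Big\{\max_{i\le N}e(C_i):\ C_1,\dots,C_N\text{ nonempty and pairwise disjoint}\Big\}.$$
The classical boundary for $m$ signals among $p^\gamma$ independent coordinates is
$$\varrho(\beta,\gamma)=\begin{cases}0,&\gamma\le2\bar\beta,\\ \gamma/2-\bar\beta,&2\bar\beta\le\gamma\le4\bar\beta,\\ (\sqrt\gamma-\sqrt{\bar\beta})^2,&\gamma\ge4\bar\beta,\end{cases}$$
so that $\varrho(\beta,1)=\varrho(\beta)$. Define
$$r^*=\max_{1\le N\le p}\frac{\varrho(\beta,\ \log N/\log p)}{w(N)}.\tag{2.2}$$

The following conditions involve a constant $K\ge1$.

**(C1)**: $\lambda_{\min}(\Sigma)\ge1/K$ and $\max_k\sigma_{kk}\le K$. For each $t>0$, the number of $j$ with $|\sigma_{jk}|>t$ is bounded uniformly in $k$ and $p$.

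**(C2)**: All eigenvalues of $\Sigma$ lie in $[1/K,K]$.

Condition (C2) implies (C1), since $\sum_j\sigma_{jk}^2\le K^2$. Condition (C1) allows unbounded eigenvalues and arbitrarily slow decay of correlations.

**Theorem 1.** Assume (C1) for the class $\Theta_A(r)$, and (C2) for the class $\Theta_{\rm av}(r)$. Let $r=r_p>0$.

(a) If $\limsup r/r^*<1$, the minimax risk tends to 1.

(b) If $\liminf r/r^*>1$, the minimax risk tends to 0.

Formula (2.2) balances the number of available hiding places against the signal energy visible at each. Since $(\Omega_{CC})^{-1}\preceq\Sigma_{CC}$,
$$e_A(C)\ge e_{\rm av}(C)\ge\frac{|C|}{\lambda_{\max}(\Sigma_{CC})}\ge\frac1{\max_k\sigma_{kk}}.\tag{2.3}$$
Singletons give $w(N)\le\max_k\omega_{kk}$. Hence
$$\frac{\varrho(\beta)}{\max_k\omega_{kk}}\le r^*\le\varrho(\beta)\max_k\sigma_{kk}.\tag{2.4}$$
With unit variances, dependence of the kind allowed in Theorem 1 therefore never raises the minimax boundary.

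## 3. Thresholding Before and After Transformation

We now allow $\Omega$ to be unknown.

**(C3)**: $\hat\Omega=(\hat\omega_{jk})$ is positive definite and $\|\hat\Omega-\Omega\|\to0$ in probability. It depends on the data only through the observations $X_{ij}$, $j\ge3$, centred at their own group averages.

A known $\Omega$ qualifies. If $\Sigma_1$ and $\Sigma_2$ belong to the bandable class of CLZ and $\log p=o(n)$, banding the sample covariances yields such an estimator (Bickel and Levina, 2008).

We centre our statistics with the pure-noise contrast
$$W=\sqrt{\frac n{2L}}\Big(\frac{X_{11}-X_{12}}{\sqrt{2n_1}}-\frac{X_{21}-X_{22}}{\sqrt{2n_2}}\Big).$$
It has the law of $Z$, and $Y$, $W$ and $\hat\Omega$ are independent. No null mean then has to be approximated. With $\ell=\lceil(\log L)^{1/4}\rceil$, set
$$a=1/\ell,\qquad B=\ell,\qquad M=\ell^3,\qquad \epsilon=\ell^{-5}.\tag{3.1}$$
Let $\mathcal G$ be the graph joining $j\ne k$ when $|\hat\omega_{jk}|>\epsilon$.

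The first statistic transforms and then thresholds. List the connected sets of $\mathcal G$ of size at most $M$ as $C_1,\dots,C_{N_{\max}}$, in increasing order of the cost $\hat e$ computed from $\hat\Omega$. Put
$$Q_C(y)=(\hat\Omega y)_C^T(\hat\Omega_{CC})^{-1}(\hat\Omega y)_C,\qquad J_{N,s}(y)=\sum_{i\le \min(N,N_{\max})}I\{Q_{C_i}(y)>s\},$$
$$T_1=\max_{N,s}\Big\{\sqrt{J_{N,s}(Y)}-\sqrt{J_{N,s}(W)}\Big\}.$$
Here $N$ ranges over the powers of two below $2N_{\max}$, and $s$ over the multiples of $1/L$ in $(0,1]$.

The second statistic thresholds and then transforms. Let $c_{kj}=1$ if $j$ is within graph distance $M$ of $k$, and $c_{kj}=|\hat\omega_{kj}|/\epsilon\le1$ otherwise. Put
$$d_j=I(|Y_j|>a/2)-I(|W_j|>a/2),\qquad T_2=\max_k\sum_jc_{kj}d_j.$$
The test rejects $H_0$ when
$$T_1>L^2,\qquad\text{or}\quad T_2>M/4,\qquad\text{or}\quad \|Y\|_\infty>B.\tag{3.2}$$

**Theorem 2.** Assume (C2) and (C3). For either class, the risk of test (3.2), built with the cost of that class, tends to 0 whenever $\liminf r/r^*>1$.

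The test uses none of $\beta$, $r$ and $K$. Given $\hat\Omega$, it takes $O(p^2)$ operations, apart from $p^{1+o(1)}$ subproblems of dimension at most $M=o(\log\log p)$. By Theorem 1(a), estimating $\Omega$ under (C3) does not move the boundary.

## 4. Stationary Dependence

In this section $\int$ denotes the average over $[-\pi,\pi]$. Let $\sigma_{jk}=\int e^{i(j-k)t}f(t)$, where $f$ is fixed, even, integrable and bounded away from zero. Then (C1) holds by the Riemann–Lebesgue lemma, and (C2) holds if $f$ is also bounded.

Put $\omega_h=\int e^{iht}/f(t)$ and $\Omega^\infty=(\omega_{j-k})_{j,k\in\mathbb Z}$. Let $\omega_*$ be the infimum of the cost (2.1), computed from $\Omega^\infty$, over finite nonempty $C\subset\mathbb Z$.

**Theorem 3.** For such $f$ and either cost, $r^*\to\varrho(\beta)/\omega_*$. For the cost $e_A$,
$$\exp\Big(\int\log\frac1f\Big)\le\omega_*\le\int\frac1f=\omega_0,\tag{4.1}$$
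and $\omega_*=\omega_0$ whenever $\sum_{h\ne0}|\omega_h|\le\omega_0$.

The right side of (4.1) is the reciprocal of the interpolation variance, the gain found by Hall and Jin (2010) for random locations. The left side is the reciprocal of the one-step prediction variance. That much of the gain survives every arrangement of the signals. For $A=\{-1,1\}$, $\omega_*$ is the squared minimum distance that Forney (1972) introduced for channels with intersymbol interference.

The last condition of the theorem covers AR(1) noise. It also covers long-memory noise with $1/f\propto(1-\cos t)^d$, $0<d<1/2$, where the binomial series gives $\omega_h\le0$ for $h\neq0$ and $\sum_h\omega_h=0$. On the other hand, for the AR(2) spectrum $1/f\propto|1-e^{it}/2|^4$, an adjacent pair costs at most $26\omega_0/33$, so $\omega_*<\omega_0$.

## 5. Comparison with Coordinatewise Thresholding

Take $\hat\Omega=\Omega$ and write $Q_k=Q_{\{k\}}$. For banded $\Omega$, the multi-level statistic of CLZ over levels in a fixed interval $\mathcal I$, with closure in $(0,1)$, has the form
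$$\mathcal M(Y)=\sup_{s\in\mathcal I}\frac{\sum_k\{2LQ_k(Y)-1\}I\{Q_k(Y)>s\}-\mu(s)}{\sigma(s)}.$$
Here $\mu(s)$ and $\sigma(s)$ are nonrandom, and $\sigma(s)\ge p^{(1-s)/2}$ for large $p$.

**Theorem 4.** Suppose $\Omega\theta$ has $O(m)$ nonzero coordinates and $\max_kQ_k(\theta)\le x$ for a fixed $x<\varrho(\beta)$. Then $\mathcal M(\theta+Z)-\mathcal M(Z)=O_P(p^{-c})$ for some $c>0$.

The Gumbel calibration of CLZ magnifies $\mathcal M$ only by $(2\log L)^{1/2}$. Such alternatives therefore leave its null limit unchanged.

**Example 1.** Let $\sigma_{jk}=\rho^{|j-k|}$ with $0<\rho<1$. For $\Theta_A$, Theorem 3 gives $\omega_*=(1+\rho^2)/(1-\rho^2)$. Now place signals $\sqrt r$ in well-separated adjacent pairs, away from the ends. Then
$$\max_kQ_k(\theta)=r\,\frac{(1-\rho+\rho^2)^2}{1-\rho^4}.$$
At $\rho=0.6$, the value simulated by CLZ, $\omega_*=2.125$ while the last fraction is about $0.664$. This gives the figures in Section 1.

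For $\Theta_{\rm av}$, the matrix $\Omega^\infty_{CC}$ splits over the runs of $C$. The eigenvalues of a tridiagonal Toeplitz matrix give
$$\omega_*=\min_{j\ge1}\frac{j\,\{1+\rho^2-2\rho\cos(\pi/(j+1))\}}{1-\rho^2}.$$
As $\rho\to1$ the minimizing $j$ diverges. With $y=j(1-\rho)$, the ratio is then asymptotic to $(y+\pi^2/y)/2$. Thus the guaranteed gain tends to $\pi$, although $\omega_0\to\infty$.

**Example 2.** Let $\Sigma$ consist of independent blocks of fixed size $b\ge2$, with unit variances and within-block correlation $\rho\in(0,1)$. For either class, $j$ coordinates in one block cost
$$\frac j{1-\rho}\Big\{1-\frac{j\rho}{1+(b-1)\rho}\Big\}.$$
This is concave in $j$, and a set meeting several blocks costs at least as much as one of its parts. Comparing $j=1$ with $j=b$ gives
$$r^*\to\frac{\varrho(\beta)}{\omega_{11}}\quad(\rho\le\tfrac12),\qquad r^*\to\frac{1+(b-1)\rho}{b}\,\varrho(\beta)\quad(\rho\ge\tfrac12).$$
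The gain disappears as $\rho\to1$, although $\omega_{11}\to\infty$.

If equal signals fill whole blocks, then $Q_k(\theta)\le r/\{1+(b-1)\rho\}^2$. By Theorem 4, coordinatewise thresholding misses the boundary by a factor that is unbounded in $b$.

**Example 3.** Let $\lfloor p^\gamma\rfloor$ coordinates, $0<\gamma<1$, be independent with unit variance. Let the others form an independent copy of Example 1. For $\Theta_A$ we have $w(N)=1$ when $N\le p^\gamma$, and $w(N)=\omega_0$ when $N>p^\gamma+2$. Hence
$$r^*\to\max\{\varrho(\beta,\gamma),\ \varrho(\beta)/\omega_0\}.$$
If $\gamma\omega_0>1$, a vanishing fraction of the coordinates determines the boundary for $\beta$ near 1. The boundary is then not a multiple of $\varrho(\beta)$.

## 6. Discussion

The two orders of thresholding and transformation serve different purposes. Transforming first extracts the full energy of small, separated groups of signals. Thresholding first detects the configurations in which such groups are large or interfere with each other.

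The last clause of (C1) cannot be dropped. Take Example 2 with $\beta=2/3$, $p=m^3$, $\rho=1/2$ and growing blocks $b=m$. Then $r^*\le1/6$ by (2.4). A signal filling one block amounts to a single normal mean, of standardized size at most $\sqrt{4rL}$, among $p^{2/3}$ independent ones. This is undetectable for $r<1/3$ (Ingster and Suslina, 2003).

Our results are asymptotic and assume Gaussian data. The tuning (3.1) is chosen for the proof, and we make no claim about finite-sample performance. Under (C1) alone, we have not proved attainability for $\Theta_{\rm av}$ or with an estimated precision matrix.

## Appendix: Technical Details

Under (C1),
$$1/K\le w(N)\le K,\qquad r^*\ge\varrho(\beta)/K,\qquad \mathrm P(|Z_j|\ge t)\le p^{-t^2/K}.\tag{A.1}$$
Row sums give $\lambda_{\max}(\Sigma_{CC})\le O(1)+|C|/(2K)$. By (2.3), every set of cost at most $K$ therefore has size at most a constant $M_0$.

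### A.1. Lemmas

**Lemma 1** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $\xi_1,\dots,\xi_N$ be centred, jointly Gaussian vectors, and let $\Lambda\ge1$. Suppose $\mathrm{Var}(\sum x_i^T\xi_i)\le\Lambda\sum\mathrm{Var}(x_i^T\xi_i)$ for all vectors $x_i$. Then, for measurable $f_i$,
$$\mathrm E\prod|f_i(\xi_i)|\le\prod\{\mathrm E|f_i(\xi_i)|^\Lambda\}^{1/\Lambda}.$$

Taking $f_i=e^{tg_i}$ with $g_i$ bounded and centred, and letting $t\to0$, gives
$$\mathrm{Var}\sum g_i(\xi_i)\le\Lambda\sum\mathrm{Var}\,g_i(\xi_i).\tag{A.2}$$

**Lemma 2** (Bourgain and Tzafriri, 1987). For each $\eta>0$ there is $c>0$ with the following property. Every symmetric $N\times N$ matrix $G$ with zero diagonal has a principal submatrix of order at least $cN$ and norm at most $\eta\|G\|$.

Lemma 2 also follows from the paving theorem of Marcus, Spielman and Srivastava (2015).

**Lemma 3.** Assume (C2). For every $\theta$, $c\in[0,1]^p$ and $t>0$,
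$$\mathrm P\Big(\sum_jc_jd_j<-t\Big)\le e^{2\|c\|^2}p^{-a^2t/(4K^3)}.$$
If $\theta=0$, the same bound holds for $\mathrm P(\sum_jc_jd_j>t)$.

*Proof.* Let $u=a^2L/(4K)$. The probability of $|Y_j|>a/2$ is smallest at $\theta_j=0$, so $\mathrm Ee^{-uc_jd_j}$ is largest there. In that case $d_j$ is symmetric, and it is nonzero with probability at most $2e^{-u}$. Hence
$$\mathrm Ee^{-uc_jd_j}\le1+2e^{-u}\{\cosh(uc_j)-1\}\le1+2c_j^2.$$
Apply Lemma 1 with $\xi_j=(Z_j,W_j)$, $\Lambda=K^2$ and $f_j=e^{-uc_jd_j/K^2}$, and then Markov's inequality. When $\theta=0$, exchanging $Y$ and $W$ gives the upper tail. ∎

The next lemma replaces Lemma 3 under long-range dependence.

**Lemma 4.** Assume (C1), and fix $0<a<1\le B$. There are a constant integer $M$ and functions $g_j$, depending on $p$ and $\sigma_{jj}$, such that
$$\max_j\sup_{|y|\le B}|g_j(y)-I(|y|>a/2)|\to0$$
and, uniformly over $c\in[0,1]^p$ with $\|c\|\le L$,
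$$\mathrm P\Big(\Big|\sum_jc_jg_j(Z_j)\Big|>M/4\Big)=O(p^{-3}).$$

*Proof.* Put $\kappa=a^2/(32K)$ and $t_1=\kappa/(2KB^2)$. Fix an even integer $q\ge3/\kappa$, and then $\nu>0$ with $\nu\log(2q/t_1)\le\kappa$. Let $d=\lfloor\nu L\rfloor$.

Regard $I_j=I(|Z_j|>a/2)$ as a function of the standardized variable $\xi_j=Z_j\sqrt{2L/\sigma_{jj}}$. Let $\|\cdot\|_u$ denote standard Gaussian $L^u$ norms. Let $P_j$ be the orthogonal projection of $I_j$ on the polynomials of degree at most $d$, and set $g_j=I_j-P_j$. By (A.1), $\|P_j\|_2\le\|I_j\|_2\le p^{-4\kappa}$.

*Bounds on $P_j$.* For the orthonormal Hermite polynomials $h_i$, Mehler's formula states that
$$\sum_i t_1^ih_i(\xi)^2=(1-t_1^2)^{-1/2}e^{t_1\xi^2/(1+t_1)}.$$
If $|y|\le B$, the corresponding $\xi$ satisfies $\xi^2\le2KB^2L$. By Cauchy–Schwarz,
$$P_j(\xi)^2\le2p^{-8\kappa}t_1^{-d}e^{t_1\xi^2}\le2p^{-6\kappa},$$
which proves the first claim. Hypercontractivity (Janson, 1997, Chapter 5) gives
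$$\|P_j\|_{2q}\le(2q)^{d/2}\|P_j\|_2\le p^{-3\kappa}.$$
Consequently $\|g_j^i\|_2\le2^qp^{-3\kappa}$ for $1\le i\le q$.

*Decoupling.* Let $t=e^{-1/\nu}$, and let $U_t$ be the Ornstein–Uhlenbeck operator, $U_th_i=t^ih_i$. It contracts $L^2$, and $\|U_tg_j\|_2\le t^{d+1}\le1/p$.

By (C1), the coordinates can be coloured with a bounded number $\chi$ of colours so that correlations within a colour are at most $t^2/q$ in modulus. Take at most $q$ distinct coordinates of one colour, with correlation matrix $\Gamma$. Then $\Gamma'=I+(\Gamma-I)/t^2$ is a correlation matrix with $\Gamma'\preceq2I$. These coordinates have the law of $t\zeta+\sqrt{1-t^2}\,\zeta'$, with independent $\zeta\sim \mathrm N(0,\Gamma')$ and $\zeta'\sim \mathrm N(0,I)$. Integrating out $\zeta'$ and applying Lemma 1 yields
$$\Big|\mathrm E\prod f_j(\xi_j)\Big|\le\prod\|U_tf_j\|_2.\tag{A.3}$$
We now bound the sum over one colour, for large $p$.

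*Weights $c_j>p^{-\kappa}$.* There are at most $L^2p^{2\kappa}$ of these, and their sum is at most $L^2p^\kappa$. By (A.3), the probability that at least $q$ of them have $I_j=1$ is at most $(L^2p^{-2\kappa})^q\le p^{-\kappa q}$. Also $\|\sum c_jP_j\|_q\le L^2p^{-2\kappa}\le p^{-\kappa}$. So these weights contribute at most $q+1$ in modulus, except with probability $2p^{-\kappa q}$.

*Weights $c_j\le p^{-\kappa}$.* Expand $\mathrm E(\sum c_jg_j)^q$ over the partitions of the $q$ factors into blocks of equal indices, and apply (A.3). A block of size one contributes at most $\sum c_j/p\le p^{-\kappa}$. A block of size $i\ge2$ contributes at most
$$L^2p^{-\kappa(i-2)}\,2^qp^{-3\kappa}\le p^{-\kappa i}.$$
The moment is thus at most $q^qp^{-\kappa q}$, and this part exceeds 1 in modulus with probability $O(p^{-3})$.

Taking $M=4\chi(q+2)$ completes the proof. ∎

### A.2. Proof of Theorem 1(a)

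For a difference $\delta$, take $\mu_1=(n/n_1)\Sigma_1\Omega\delta$ and $\mu_2=-(n/n_2)\Sigma_2\Omega\delta$. Then $\mu_1-\mu_2=\delta$. The likelihood ratio against zero means depends on the data only through $n\delta^T\Omega(\bar X_1-\bar X_2)$. It therefore suffices to consider tests based on $Y$.

Fix $\eta\in(0,1/5)$ with $r\le(1-5\eta)r^*$ for large $p$. Let $N=p^\gamma$ attain (2.2), and put $w=w(N)$. By (A.1), $\varrho(\beta,\gamma)=r^*w\ge\varrho(\beta)/K^2$. In particular $\gamma>2\bar\beta$.

Among $N$ disjoint sets of cost at most $w$, at least $N/M_0$ have a common size $j$. On each of these choose a vector $v_i$ with $v_i^T\Omega v_i\le(1+\eta)w$. For $\Theta_A$ its entries on the set lie in $A$, and for $\Theta_{\rm av}$ it satisfies $\|v_i\|^2=j$.

The $v_i$ have disjoint supports and $\|v_i\|^2\le2K^2M_0$, so the matrix $(v_i^T\Omega v_l)$ has bounded norm. Apply Lemma 2 to its off-diagonal part. This selects $N'\asymp N$ of the vectors, forming the columns of a matrix $V$, such that
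$$V^T\Omega V\preceq w'I,\qquad w'=(1+2\eta)w.$$
Equivalently, $VV^T\preceq w'\Sigma$.

Let $\theta=\sqrt{r'}\,V\tau$, where the coordinates of $\tau$ are independent Bernoulli$(\pi_p)$ variables.

- For $\Theta_A$, take $r'=r$ and $N'\pi_p=2m$.
- For $\Theta_{\rm av}$, take $r'=r/(1-2\eta)$ and $N'\pi_p=(1-\eta)m/j$.

In both cases $\theta$ belongs to the class with probability tending to one, and $x:=r'w'\le(1-\eta)\varrho(\beta,\gamma)$.

Since $VV^T\preceq w'\Sigma$, we can represent $Y$ as $V(\sqrt{r'}\tau+\xi)+Z'$. Here $\xi\sim \mathrm N(0,I/(2Lw'))$, and $Z'$ is independent Gaussian noise. So it suffices to show that $N'$ independent draws cannot distinguish $\mathrm N(0,1)$ from
$$(1-\pi_p)\,\mathrm N(0,1)+\pi_p\,\mathrm N(\sqrt{2xL},1).$$

Let $\mathcal L$ be the likelihood ratio of the shifted normal to $\mathrm N(0,1)$. For $1<u\le2$ and $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le|y|^u$. The squared Hellinger distance between the product laws is therefore at most
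$$N'\pi_p^u\,\mathrm E_0|\mathcal L-1|^u\le2N'\pi_p^up^{u(u-1)x}=O\Big(p^{-u(u-1)\{\gamma/u-\bar\beta/(u-1)-x\}}\Big).$$
Choose $u=\min\{2,(1-\sqrt{\bar\beta/\gamma})^{-1}\}$. Then $u-1\ge\sqrt{\bar\beta}$ and $\gamma/u-\bar\beta/(u-1)=\varrho(\beta,\gamma)$. The bound tends to zero. ∎

### A.3. Proof of Theorem 2

Condition on $\hat\Omega$. We may treat it as nonrandom, with $\|\hat\Omega-\Omega\|\to0$. As quadratic forms,
$$\hat\Omega=\{1+o(1)\}\Omega,\qquad \hat\Omega\Sigma\hat\Omega=\{1+o(1)\}\hat\Omega.$$
In particular $\hat e=\{1+o(1)\}e$ uniformly. Also $\|\hat\Omega\|\le2K$, and $\hat\Omega_{CC}\succeq I/\lambda$ for $|C|\le M$, with $\lambda=2K$.

The degrees in $\mathcal G$ are at most $\Delta=4K^2/\epsilon^2$. A connected set of size at most $M$ can be traced from any of its vertices by a walk of at most $2M$ steps. Hence each listed set meets at most $D=M(\Delta+1)^{2M}$ listed sets, itself included. Moreover $N_{\max}\le Dp$ and $\sum_jc_{kj}^2\le D+\Delta$. By (3.1), $D=L^{o(1)}$.

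Each coordinate lies in at most $D$ listed sets, so the vectors $(\hat\Omega Z)_{C_i}$ satisfy Lemma 1 with $\Lambda=4K\lambda D$. Let $J$ be $J_{N,s}(Y)$ or $J_{N,s}(W)$. For every $\theta$, (A.2) gives
$$\mathrm E(\sqrt J-\sqrt{\mathrm EJ})^2\le\frac{\mathrm{Var}\,J}{\mathrm EJ}\le\Lambda=L^{o(1)}.\tag{A.4}$$

*Step 1: type I error.* There are $O(L^2)$ pairs $(N,s)$, so (A.4) gives $\mathrm P(T_1>L^2)\le L^{-2+o(1)}$. Lemma 3 and $a^2M=\ell$ give $\mathrm P(T_2>M/4)\le p^{1+o(1)-\ell/(16K^3)}$. Finally, $\mathrm P(\|Z\|_\infty>B)\le p^{1-B^2/K}$. All three bounds tend to zero.

For the power, fix $\eta>0$ with $r\ge(1+3\eta)r^*$ for large $p$, and take any sequence of alternatives. It suffices to show that every subsequence has a further subsequence along which the power tends to one. Put $S=\{j:|\theta_j|\ge a\}$.

*Step 2: large or crowded signals.* If $\|\theta\|_\infty>2B$, the last rule in (3.2) rejects with probability tending to one.

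Suppose next that $R=\sum_{j\in S}c_{kj}\ge M$ for some $k$. The nonnegative variable $\sum_{j\in S}c_{kj}(1-d_j)$ has mean at most $2p^{-a^2/(4K)}R=o(R)$. Thus $\sum_{j\in S}c_{kj}d_j\ge3M/4$ with probability tending to one. By Lemma 3, the sum over $j\notin S$ is at least $-M/4$ with probability tending to one. So $T_2$ rejects.

We may now assume that
$$\|\theta\|_\infty\le2B,\qquad \max_k\sum_{j\in S}c_{kj}<M.\tag{A.5}$$

*Step 3: many components keep their energy.* By (A.5), every connected component $C$ of $S$ in $\mathcal G$ has fewer than $M$ elements, and so appears in the list. For $k\in C$ and $j\in S\setminus C$ we have $|\hat\omega_{kj}|\le\epsilon c_{kj}$. Therefore
$$\|(\hat\Omega\theta_{S\setminus C})_C\|\le2BM\epsilon\sqrt{|C|},\tag{A.6}$$
where $BM\epsilon=1/\ell\to0$. Call a component *good* if
$$Q_C(\theta)\ge(1+\eta)\,r^*\hat e(C).$$
We claim that there are at least $p^{\bar\beta-o(1)}$ good components. We use the facts that $\sqrt{Q_C}$ is a seminorm and that $Q_C(\theta_C)=\theta_C^T\hat\Omega_{CC}\theta_C$.

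For $\Theta_A$, eventually $a\le\sqrt r$, so $\theta=\theta_S$. By (A.6) and $|C|\le\lambda\hat e(C)$,
$$\sqrt{Q_C(\theta)}\ge(\sqrt r-2\lambda BM\epsilon)\sqrt{\hat e(C)}.\tag{A.7}$$
All components are thus good, and there are at least $m/M$ of them.

For $\Theta_{\rm av}$, define
$$z_C=\min\Big\{\|\theta_C\|,\ \sqrt{Q_C(\theta)/\lambda_{\min}(\hat\Omega_{CC})}\Big\}.$$
The triangle inequality gives $z_C\ge\|\theta_C\|-2K\|(\hat\Omega(\theta-\theta_C))_C\|$. Since $\|\theta_{S^c}\|\le a\sqrt m$, (A.6) and Minkowski's inequality yield
$$\Big(\sum_Cz_C^2\Big)^{1/2}\ge\sqrt m\,\big(\sqrt r-a-4K^2a-4KBM\epsilon\big)\ge\sqrt{(1+2\eta)r^*m}.$$
A component that is not good has $z_C^2<(1+\eta)r^*|C|$, and $\sum_C|C|\le m$. The good components therefore contribute at least $\eta r^*m$ to $\sum z_C^2$. Each contributes at most $4B^2M$, which proves the claim.

*Step 4: $T_1$ rejects.* For some power of two $N$, at least $p^{\bar\beta-o(1)}$ good components have list positions in $(N/2,N]$. Pass to a subsequence along which $\log N/L\to\gamma\in[0,1]$.

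A greedy choice finds $\lceil i/D\rceil$ disjoint sets among $C_1,\dots,C_i$. Hence $\hat e(C_i)\ge\{1-o(1)\}w(\lceil i/D\rceil)$. By (2.2) and (A.1), each of the selected good components satisfies
$$Q_C(\theta)\ge(1+\eta)\max\{\varrho(\beta,\gamma),\ \varrho(\beta)/K^2\}-o(1).$$
They therefore satisfy $Q_C(\theta)\ge x$ for a fixed $x>\varrho(\beta,\gamma')$, where $\gamma'=\max(\gamma,2\bar\beta)$.

Put $s=\min(4x,\gamma')\in(0,1]$. Then
$$\psi:=\bar\beta-(\sqrt s-\sqrt x)_+^2>\frac{\gamma'-s}2\ge0.\tag{A.8}$$
Indeed, if $4x<\gamma'$, then necessarily $\gamma'<4\bar\beta$, and (A.8) reads $x>\gamma'/2-\bar\beta$. If $4x\ge\gamma'$, it reads $\sqrt x>\sqrt{\gamma'}-\sqrt{\bar\beta}$. This follows from $x>\varrho(\beta,\gamma')$ when $\gamma'\ge4\bar\beta$, and from $4x\ge\gamma'$ otherwise. Replacing $s$ by the nearest grid point changes the exponents below by $o(1)$.

For each listed set, $2LQ_C(W)$ is stochastically at most $\{1+o(1)\}\chi_M^2$, and $M=o(L)$. Thus $\mathrm P\{Q_C(W)>s\}\le p^{-s+o(1)}$. For a selected good component, projecting on the direction of the mean gives
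$$\mathrm P\{Q_C(Y)>s\}\ge p^{-(\sqrt s-\sqrt x)_+^2-o(1)},$$
which is polynomially larger.

For every other listed set, $\mathrm P\{Q_C(Y)>s\}\ge \mathrm P\{Q_C(W)>s\}$. This is the inequality of Anderson (1955): shifting a centred Gaussian cannot increase the probability of a symmetric convex set. Consequently
$$E_0:=\mathrm EJ_{N,s}(W)\le p^{\gamma'-s+o(1)},\qquad E_1:=\mathrm EJ_{N,s}(Y)-E_0\ge p^{\psi-o(1)}.$$
By (A.8), for some $c>0$,
$$\sqrt{E_0+E_1}-\sqrt{E_0}\ge\tfrac13\min\{\sqrt{E_1},\ E_1/\sqrt{E_0}\}\ge p^c.$$
Now (A.4) shows that $T_1>L^2$ with probability tending to one. ∎

### A.4. Proof of Theorem 1(b)

Under (C2), apply Theorem 2 with $\hat\Omega=\Omega$. It remains to treat $\Theta_A$ under (C1). Fix $\eta$ as in A.3, take $\hat\Omega=\Omega$, and replace (3.1) by constants chosen in the following order:

1. $a=\sqrt{\varrho(\beta)/K}$ and $B=2\sqrt K$, so that $a\le\sqrt r$.
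2. $M$ from Lemma 4.
3. $\lambda=KM$, which is valid because $(\Omega_{CC})^{-1}\preceq\Sigma_{CC}\preceq KM\,I$ for $|C|\le M$.
4. $\epsilon$ so small that (A.7) makes every component good. This is possible because $r^*\ge\varrho(\beta)/K$.

In (3.2), replace $T_2$ by $\max_k\sum_jc_{kj}g_j(Y_j)$. The weight vectors have bounded norm, so Lemma 4 bounds the null rejection probability of this statistic by $O(p^{-2})$.

In Step 2 we now have $\theta_j=0$ for $j\notin S$. By Lemma 4, the sum over these coordinates is at least $-M/4$ with probability tending to one. If $\|Y\|_\infty>B$ the test rejects. Otherwise Lemma 4 shows that the sum over $S$ is at least
$$\sum_{j\in S}c_{kj}I(|Y_j|>a/2)-o(R)=\{1-o_P(1)\}R.$$
So Step 2 holds.

The remaining arguments for $\Theta_A$ use only (A.1), $\|\Omega\|\le K$ and $\Omega_{CC}\succeq I/\lambda$. They apply unchanged. ∎

### A.5. Proof of Theorem 3

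Write $\hat v(t)=\sum_kv_ke^{ikt}$. Since $v^T\Omega v=\max_x(2x^Tv-x^T\Sigma x)$, for $v\in\mathbb R^p$ we have
$$v^T\Omega^\infty v-v^T\Omega v=\min_{x\in\mathbb R^p}\int|\hat x-\hat v/f|^2f\ \ge0.\tag{A.9}$$
So costs under $\Omega$ are at most those under $\Omega^\infty$. For any $\eta>0$, disjoint translates of a nearly optimal finite set give $w(\lfloor cp\rfloor)\le\omega_*+\eta$ for some $c>0$. Thus $\liminf r^*\ge\varrho(\beta)/\omega_*$.

Conversely, let $E$ be the nonnegative definite matrix of the form (A.9). Trigonometric polynomials are dense in $L^2(f)$, which contains $1/f$. Hence $E_{kk}\to0$ uniformly for $L<k<p-L$.

For sets in this range with $|C|\le M_0$, we have $\|E_{CC}\|\le\mathrm{tr}\,E_{CC}=o(1)$ and $\Omega_{CC}\succeq I/(KM_0)$. Such sets therefore cost at least $\omega_*-o(1)$. Among more than $2L+2$ disjoint sets, one lies in this range. Smaller $N$ contribute zero to (2.2), so $\limsup r^*\le\varrho(\beta)/\omega_*$.

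Now let $v\ne0$ be finitely supported, with nonzero entries in $A$. Its first nonzero entry has modulus at least one, so Jensen's formula gives $\int\log|\hat v|\ge0$. By Jensen's inequality,
$$v^T\Omega^\infty v=\int|\hat v|^2/f\ge\exp\int\log(1/f).$$
A singleton gives the other side of (4.1). Finally, under diagonal dominance,
$$v^T\Omega^\infty v=\Big(\omega_0-\sum_{h\ne0}|\omega_h|\Big)\|v\|^2+\sum_{h\ge1}|\omega_h|\sum_k\{v_k+\mathrm{sgn}(\omega_h)v_{k+h}\}^2.$$
For each $h$ with $\omega_h\ne0$, the inner sum is at least 2, with one term from each end of the support. Since $\|v\|\ge1$, the total is at least $\omega_0$. ∎

### A.6. Proof of Theorem 4

The two statistics differ only through $O(m)$ coordinates. With probability tending to one, all of their summands are $O(L)$. The expected number of these coordinates with $Q_k(Y)>s$ or $Q_k(Z)>s$ is $O(p^{\bar\beta-(\sqrt s-\sqrt x)_+^2})$.

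On $[0,1]$, the function
$$\bar\beta-(\sqrt s-\sqrt x)_+^2-(1-s)/2$$
is largest at $s=\min(4x,1)$. Its value there is $x+1/2-\beta$ if $x\le1/4$, and $\bar\beta-(1-\sqrt x)^2$ otherwise. Because $x<\varrho(\beta)$, this value is negative. Call it $-4c$.

Apply Markov's inequality on a grid of mesh $c$, and use the monotonicity of the counts in $s$. With probability tending to one, the count is at most $p^{(1-s)/2-2c}$ for all $s\in[0,1]$. Dividing by $\sigma(s)$ bounds the difference by $O(Lp^{-2c})$. ∎
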